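# Coordinate Update Algorithms with a Fixed Step Size: Hidden Objective Functions and the Role of the Norm in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-map of a finite-dimensional normed space, and suppose that $T$ has a fixed point. Cyclic coordinate updates for $x=Tx$ are hard to analyze because the problem comes with no objective function. We construct one whenever the residual of the full-update flow decays like $1/t$, uniformly over starting points and scales. Cyclic, shuffled, random, and boundedly delayed cyclic updates then converge with a small fixed step size. The cyclic variants have last-iterate residual $o(1/k)$.

The hypothesis holds for every $T$ if the space has no 1-complemented Euclidean plane. In dimension at least three, this condition characterizes the norms for which every basis admits one fixed step size that makes cyclic updates converge for all such $T$. In Euclidean norms the hypothesis holds for every piecewise affine $T$. This proves the fixed-step conjecture of Chow, Wu, and Yin for finite-dimensional convex piecewise linear-quadratic problems. Our step sizes depend on the dimension and are not intended to be practical.

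## 1. Introduction

Large fixed-point problems are often solved by changing one block of variables at a time. When $T$ is a gradient step, every small coordinate update decreases the objective function, so any reasonable order of updates works. A general nonexpansive operator has no apparent objective function, and the known results depend on the norm.

In the maximum norm, relaxed updates converge with a fixed step size, even with bounded delays [21]. In a Hilbert space, independent random updates converge with a fixed step size [7, 16]. For cyclic updates in a Hilbert space, Chow, Wu, and Yin [6] proved convergence with step sizes $k^{-1/2}$, and Peng and Xu [15] relaxed this schedule. The fixed-step result of [6] needs quasi-strong monotonicity. Its authors note the lack of an objective function, and they conjecture that fixed steps suffice for primal-dual operators. Cyclic methods with extrapolation allow nonvanishing steps for monotone operators [19, 22], but they change the iteration.

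We ask two questions. When does a nonexpansive operator have an objective function after all? In which norms does a fixed step size always work?

### 1.1. Problem formulation

Throughout, $X$ is a real normed space of dimension $n<\infty$, the map $T:X\to X$ is nonexpansive, and $S=I-T$. We seek a point of $\operatorname{zer}S=\{x:Sx=0\}$. When this set is nonempty, we put $d^*(x)=\operatorname{dist}(x,\operatorname{zer}S)$.

For $L\ge1$, an **$L$-objective** for $S$ is an $L$-Lipschitz function $V:X\to\mathbb R$ such that
$$
d^*\le V\le Ld^*,\qquad V(x-hSx)\le V(x)-h(1-2Lh)\|Sx\|\quad(x\in X,\ h\ge0).\tag{1.1}
$$

A **1-complemented Euclidean plane** is a two-dimensional subspace on which the norm is Euclidean and onto which there is a linear projection of norm one.

### 1.2. Contributions

1. In any norm, suppose that $S$ is *regular*, which is a scale-invariant form of $1/t$ decay for the flow $\dot x=-Sx$ (Definition 2.2). We prove that **every** piecewise $C^1$ path satisfies
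$$
\text{length}\le C\Big(\text{diameter}+\int\|\dot x+Sx\|\,dt\Big)
$$
(Theorem 3.3). The error need not be small. If $\operatorname{zer}S\ne\emptyset$, this estimate produces an $L$-objective (Theorem 3.4).

2. For regular $S$ with a zero, a small fixed step size works for cyclic, shuffled, and uniformly random selection, and for irreducible Markov selection with uniform stationary law (Theorem 3.5). Cyclic updates, also with bounded delays, have finite length and last-iterate residual $o(1/k)$ (Theorem 3.6).

3. If $X$ has no 1-complemented Euclidean plane, all nonexpansive operators on $X$ are regular with one constant. For $n\ge3$, this condition is necessary and sufficient for every basis to admit an operator-independent fixed step size (Theorem 4.1). In $\ell_p^n$ with the standard basis, such a step size exists exactly when $p\ne2$.

4. In a Euclidean norm, piecewise affine nonexpansive operators are regular. This gives the conjecture of [6] for convex piecewise linear-quadratic problems, separable or not, under the usual primal-dual parameter condition (Corollary 3.8).

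### 1.3. Algorithm

Let $X=X_1\oplus\dots\oplus X_m$, with projections $P_i$. Put $S_i=P_iS$ and $\kappa=\sum_i\|P_i\|$. The decomposition need not be compatible with the norm.

> **Algorithm 1 (cyclic coordinate update [6]).** Given $x^0$ and $\alpha>0$, for $k=0,1,\dots$:
> 1. Choose any permutation $(i_1,\dots,i_m)$ and set $y^0=x^k$.
> 2. For $j=1,\dots,m$, set $y^j=y^{j-1}-\alpha S_{i_j}y^{j-1}$.
> 3. Set $x^{k+1}=y^m$.

We also treat two extensions. The first uses a general, possibly random, sequence of indices:
$$
y^{j+1}=y^j-\alpha S_{i_j}y^j,\qquad j\ge0.\tag{1.2}
$$
The second allows delays of up to $\tau$ epochs:
$$
x^{k+1}=x^k-\alpha\sum_{i=1}^mS_i\hat x^{k,i}.\tag{1.3}
$$
Here each block of $\hat x^{k,i}$ is copied from one of $x^{k-\tau},\dots,x^{k+1}$, and $x^j=x^0$ for $j<0$. Algorithm 1 is a case of (1.3) with $\tau=0$.

### 1.4. Organization

Section 2 reviews related work and fixes notation. Section 3 constructs the objective function and proves convergence. Section 4 classifies the norms. Section 5 gives applications, and Section 6 concludes.

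## 2. Background

Our length estimate is related to self-contracted curves, along which the distance to each later point decreases. Bounded curves of this kind have finite length in finite-dimensional normed spaces [20]. We borrow from Zolotov's proof [24] the idea of extracting many separated directions from a long curve. Our paths have arbitrary errors and need not be self-contracted. The passage from an integral inequality to a Lyapunov function follows Willems's storage-function construction [23].

The condition on Euclidean planes comes from Lyubich's work on linear contractions [14]. Lemmens and van Gaans [12] used it to prove asymptotic periodicity of bounded orbits in strictly convex spaces. Duvall and Sontag [9] studied the corresponding limit sets of flows. We need a rigidity statement for arbitrary norms, where nonexpansive retracts need not be convex, and we prove it in Section 4.2.

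### 2.1. Notation and preliminaries

The operator $S$ is 2-Lipschitz. Let $\varphi_t$ be the flow of $\dot x=-Sx$. A *path* is a continuous, piecewise $C^1$ map $x(\cdot)$ on a compact interval. For a subinterval $I$, set
$$
\operatorname{len}I=\int_I\|\dot x\|,\qquad \operatorname{err}I=\int_I\|\dot x+Sx\|,\qquad \operatorname{diam}I=\max_{s,t\in I}\|x(s)-x(t)\|.
$$

Consider two paths $x,y$ and a norming functional $\ell$ of $x(t)-y(t)$. Nonexpansiveness gives $\ell(Sx-Sy)\ge0$. For almost every $t$, we also have $\frac d{dt}\|x-y\|=\ell(\dot x-\dot y)$. Hence
$$
\tfrac d{dt}\|x-y\|\le\|\dot x+Sx\|+\|\dot y+Sy\|.\tag{2.1}
$$
It follows that $\varphi_t$ is nonexpansive, that $\|S\varphi_tx\|$ is nonincreasing in $t$, and that
$$
\|x(t)-\varphi_{t-s}x(s)\|\le\operatorname{err}[s,t].\tag{2.2}
$$
If $\operatorname{zer}S\neq\emptyset$, then (2.1) also gives
$$
\operatorname{diam}[s,t]\le2d^*(x(s))+2\operatorname{err}[s,t].\tag{2.3}
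$$
We will use the triangle inequality in the form
$$
\|su-tv\|\le s\|u\|-t\big(\|u\|-\|u-v\|\big),\qquad s\ge t\ge0.\tag{2.4}
$$

Write $D(x,h)=\max_{0\le t\le h}\|\varphi_tx-x\|$. The following resolvent estimate is standard.

**Lemma 2.1.** *For $h>0$, the solution $y$ of $y+hSy=x$ satisfies $h\|Sy\|=\|x-y\|\le3D(x,h)$.*

*Proof.* The solution exists by the contraction principle. Put $D=D(x,h)$ and $u(t)=\varphi_tx$, and let $\ell$ norm $u-y$. Almost everywhere on $[0,h]$,
$$
\tfrac d{dt}\|u-y\|\le-\ell(Sy)=-\ell(x-y)/h\le-(\|x-y\|-2D)/h.
$$
The integral of the left side is at least $-D$. ∎

**Definition 2.2.** Let $K\ge1$. The operator $S$ is **$K$-regular** if for every $x\in X$ and $h>0$ there is a point $y$ with
$$
\|y-\varphi_hx\|\le D(x,h)/100,\qquad h\|Sy\|\le K\,D(x,h).
$$

The decay estimate $h\|S\varphi_hx\|\le KD(x,h)$ implies regularity. Lemma 3.1 gives the converse with a larger constant.

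## 3. Convergence results

In Sections 3.1–3.3, $S$ is $K$-regular unless stated otherwise. The constants $C_1,C_2,C_3,\varepsilon$ depend only on $K$ and $n$.

### 3.1. A length estimate for arbitrary paths

Fix a path and $0<\varepsilon\le1/100$. Call an interval $[a,b]$ *calm* if
$$
\operatorname{err}[s,b]\le\varepsilon\operatorname{diam}[s,b]\quad\text{for all }s\in[a,b].
$$

**Lemma 3.1.** *There is $C_1$, independent of $\varepsilon$, such that every calm interval satisfies*
$$(b-a)\|Sx(b)\|\le C_1\operatorname{diam}[a,b].$$

*Proof.* Let $H=b-a>0$ and $\Delta(h)=\max_{b-h\le s\le b}\|x(s)-x(b)\|$. Calmness gives $\operatorname{err}[b-h,b]\le2\varepsilon\Delta(h)$, and therefore
$$
\|Sx(b)\|\le(1+2\varepsilon)\liminf_{h\downarrow0}\Delta(h)/h.
$$
In particular, we may assume $\Delta(H)>0$. Choose $N=N(n)$ so that any $N$ unit vectors include two within distance $0.1$. Put
$$\sigma_j=2(10K)^j\Delta(H)/H,\qquad j=1,\dots,N.$$
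We show that the lower limit is at most $\sigma_N$. This proves the lemma with $C_1=3(10K)^N$.

Suppose otherwise. Let $h_j$ be the largest $h\in(0,H]$ with $\Delta(h)\ge\sigma_jh$. Then $h_j\le H/2$. The numbers $D_j=\Delta(h_j)=\sigma_jh_j$ are positive and nonincreasing, and $\Delta(2h_j)\le2D_j$. Choose $s_j\in[b-h_j,b]$ so that $u_j=(x(b)-x(s_j))/D_j$ is a unit vector.

The interval $[s_j-h_j,s_j]$ has diameter at most $4D_j$ and error at most $4\varepsilon D_j$. By (2.2), $D(x(s_j-h_j),h_j)\le5D_j$. Regularity and (2.2) give a point $y_j$ with
$$
\|y_j-x(s_j)\|\le0.1D_j,\qquad\|Sy_j\|\le5K\sigma_j.
$$

Pick $i<j$ with $\|u_i-u_j\|\le0.1$. The vector $u=(x(b)-y_i)/D_i$ satisfies $\|u\|\ge0.9$ and $\|u-u_j\|\le0.2$. Since $x(s_j)-y_i=D_iu-D_ju_j$, inequality (2.4) yields
$$
\|x(b)-y_i\|-\|x(s_j)-y_i\|\ge0.7D_j.
$$
By (2.1) with the constant path $y_i$, the same difference is at most $5K\sigma_ih_j+2\varepsilon D_j\le0.52D_j$. This is a contradiction. ∎

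**Lemma 3.2.** *There are $\varepsilon$ and $C_2$ such that every calm interval satisfies*
$$\operatorname{diam}[a,b]\le C_2\|x(b)-x(a)\|.$$

*Proof.* Put $x_0=x(a)$, $h=b-a$, $D=D(x_0,h)$, $\eta=\|\varphi_hx_0-x_0\|$, and $N=\lceil4C_1\rceil$. Let $y=\varphi_{Nh}x_0$. Nonexpansiveness gives $\|y-x_0\|\le N\eta$ and $D(x_0,Nh)\le N\eta+D$.

Exact trajectories are calm, so Lemma 3.1 gives $h\|Sy\|\le2C_1(\eta+D/N)$. By (2.1),
$$
D\le2\|x_0-y\|+h\|Sy\|\le\tfrac52N\eta+\tfrac12D.
$$
Thus $D\le5N\eta$. Using (2.2) twice, we obtain
$$
\operatorname{diam}[a,b]\le2D+2\operatorname{err}[a,b]\le10N\|x(b)-x(a)\|+12N\operatorname{err}[a,b].
$$
Take $\varepsilon=1/(24N)$ and $C_2=20N$. ∎

We fix this value of $\varepsilon$.

**Theorem 3.3.** *If $S$ is $K$-regular, there is $C_3=C_3(K,n)\ge1$ such that every path on an interval $I$ satisfies*
$$
\operatorname{len}I\le C_3(\operatorname{diam}I+\operatorname{err}I).\tag{3.1}
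$$
*Conversely, (3.1) implies that $S$ is $2C_3$-regular.*

*Proof.* For the converse, apply (3.1) to a trajectory of the flow, whose speed is nonincreasing. For the direct statement, approximation lets us assume that the path is piecewise affine. Put $\theta=1/(2C_2)$.

Consider nested nondegenerate intervals $I=I_0\supset I_1\supset\dots\supset I_q$, with $I_j=[a_j,b_j]$. Define measures
$$
\mu_0=\frac\theta\varepsilon\operatorname{err},\qquad
d\mu_j=d\mu_{j-1}+\Big|\frac d{dt}\|x(t)-x(b_j)\|\Big|\,dt.
$$
Call the intervals a *chain of depth $q$* if
$$
\mu_{j-1}[s,b_j]<\theta\operatorname{diam}[s,b_j]\qquad(a_j<s<b_j,\ 1\le j\le q).\tag{3.2}
$$
In a chain, each $I_j$ with $j\ge1$ is calm.

*The depth is bounded.* Take $s$ in the interior of $I_q$. For $j\ge1$, put $D_j=\operatorname{diam}[s,b_j]>0$ and $\beta_j=(x(b_j)-x(s))/D_j$. Lemma 3.2 gives $2\theta\le\|\beta_j\|\le1$. For $1\le i<j$, (3.2) and (2.4) give
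$$
\theta D_j>\|x(b_i)-x(s)\|-\|x(b_i)-x(b_j)\|\ge D_j\big(2\theta-\|\beta_i-\beta_j\|\big).
$$
The $\beta_j$ are therefore $\theta$-separated, and $q\le(1+2/\theta)^n$.

*The measures are controlled.* Let $j\ge1$. By (2.1) and Lemma 3.1, the positive variation of $\|x(\cdot)-x(b_j)\|$ on $I_j$ is at most $(C_1+1)\operatorname{diam}I_j$. Its total variation is thus at most $(2C_1+3)\operatorname{diam}I_j$. Together with (3.2), this gives
$$
\mu_j(I_j)\le(2C_1+4)\operatorname{diam}I_j.\tag{3.3}
$$

*Downward induction.* We claim that there are constants $A_q\ge1$ such that every chain of depth $q$ satisfies
$$\operatorname{len}I_q\le A_q\big(\mu_q(I_q)+\operatorname{diam}I_q\big).$$
The claim is vacuous for large $q$. Assume it for $q+1$. By (3.3), the last interval of any chain of depth $q+1$ has length at most $A'=(2C_1+5)A_{q+1}$ times its diameter. Set $A_q=A'/\theta$.

Fix a chain of depth $q$. Let $t$ be the least point of $I_q$ with $\operatorname{len}[t,b_q]\le A_q\mu_q[t,b_q]$. If $t=a_q$, we are done. Otherwise, minimality gives
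$$
\operatorname{len}[s,t]>A_q\,\mu_q[s,t]\qquad(a_q\le s<t).\tag{3.4}
$$
For $s$ close to $t$, the path is affine on $[s,t]$, so (3.4) implies $\mu_q[s,t]<\theta\operatorname{diam}[s,t]$. Let $s_0\ge a_q$ be minimal such that this last inequality holds for all $s\in(s_0,t)$. Then $[s_0,t]$ extends the chain, and so
$$\operatorname{len}[s_0,t]\le A'\operatorname{diam}[s_0,t].$$
If $s_0>a_q$, continuity gives $\mu_q[s_0,t]=\theta\operatorname{diam}[s_0,t]$, which contradicts (3.4). Hence $s_0=a_q$. Adding the bounds on $[a_q,t]$ and $[t,b_q]$ proves the claim. The case $q=0$ is (3.1). ∎

### 3.2. The objective function

**Theorem 3.4.** *If $S$ is $K$-regular and $\operatorname{zer}S\ne\emptyset$, then $S$ has an $L$-objective with $L=3C_3+1$.*

*Proof.* Define
$$
V(x_0)=\sup\int_0^b\big(\|Sx(t)\|-L\|\dot x(t)+Sx(t)\|\big)\,dt,
$$
where the supremum is over all $b\ge0$ and all paths starting at $x_0$. By (3.1) and (2.3),
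$$
\int_0^b\|Sx\|\le\operatorname{len}[0,b]+\operatorname{err}[0,b]\le2C_3d^*(x_0)+L\operatorname{err}[0,b].
$$
Thus $V\le Ld^*$. The exact trajectory from $x_0$ has length at most $V(x_0)$. It therefore converges, necessarily to a zero, and $V\ge d^*$.

Prefix any path from $x_0$ by the segment from $x_1$ to $x_0$, traversed in a time tending to zero. This gives $V(x_1)\ge V(x_0)-L\|x_1-x_0\|$, so $V$ is $L$-Lipschitz.

Finally, prefix any path from $x_0-hSx_0$ by $t\mapsto x_0-tSx_0$, $0\le t\le h$. On this piece the integrand is at least $(1-2(L+1)t)\|Sx_0\|$. Integrating gives the descent inequality in (1.1). ∎

### 3.3. Fixed step size

Divide the steps of (1.2) into consecutive windows of length $w$. Let $N_i$ count the updates of block $i$ in a window, and put $B=\max_i|mN_i/w-1|$. A selection rule is **$(w,\eta)$-balanced** if, in every window, the conditional expectation of $B$ given the earlier indices is at most $\eta$.

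Cyclic and shuffled rules are $(m,0)$-balanced. By the ergodic theorem, independent uniform sampling is $(w,\eta)$-balanced for any $\eta>0$ once $w$ is large. The same holds for an irreducible Markov chain with uniform stationary law.

**Theorem 3.5.** *Suppose that $S$ has an $L$-objective; regularity is not otherwise needed. If the rule is $(w,1/(4L\kappa))$-balanced and $0<\alpha\le1/(16L\kappa^2wm)$, then the iterates (1.2) satisfy*
$$
\frac\alpha m\sum_{j\ge0}\mathbb E\|Sy^j\|\le8L\,d^*(y^0),
$$
*and they converge almost surely to a point of $\operatorname{zer}S$.*

*Proof.* Let a window start at $y$ and end at $y^+$, and put $h=\alpha w/m$. Since $4\kappa\alpha w\le1$, induction within the window gives
$$\|Sy^j-Sy\|\le4\kappa\alpha w\|Sy\|\le\|Sy\|.$$
Consequently,
$$
\|y^+-(y-hSy)\|\le(\kappa B+4\kappa^2\alpha wm)\,h\|Sy\|.
$$
We have $2Lh\le1/4$. By (1.1) and the Lipschitz property,
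$$
\mathbb E[V(y^+)\mid\text{earlier indices}]\le V(y)-\tfrac14h\|Sy\|.
$$
Sum over the windows and use $\|Sy^j\|\le2\|Sy\|$ to obtain the stated bound. Almost surely, the iterates have finite length and their residuals tend to zero. ∎

For cyclic rules we also control the last iterate.

**Theorem 3.6.** *Let $S$ be $K$-regular with $\operatorname{zer}S\ne\emptyset$, and let*
$$0<\alpha\le\frac{\varepsilon}{24C_3\kappa^2(\tau+1)^2}.$$
*Then the iterates (1.3) converge to a point of $\operatorname{zer}S$, and*
$$
\sum_k\|x^{k+1}-x^k\|\le6C_3d^*(x^0),\qquad
\|Sx^k\|\le\frac{3C_1d^*(x^j)}{\alpha(k-j)}\quad(0\le j<k).\tag{3.5}
$$
*In particular, $\|Sx^k\|=o(1/k)$.*

*Proof.* Put $v^k=(x^{k+1}-x^k)/\alpha$ and $\Sigma_k=\sum_{j=k-\tau}^k\|v^j\|$. Let $x(\cdot)$ be the piecewise affine path with $x(\alpha k)=x^k$. Since $\|\hat x^{k,i}-x^k\|\le\kappa\alpha\Sigma_k$,
$$
\|v^k+Sx(t)\|\le4\kappa^2\alpha\Sigma_k,\qquad\alpha k\le t\le\alpha(k+1).\tag{3.6}
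$$

Set $\beta=12\kappa^2(\tau+1)\alpha$, so that $\beta\le1/(6(\tau+1))$. We claim that $\|v^j\|\le(1+\frac1{\tau+1})\|v^{j+1}\|$ for all $j$. This is trivial for $j<0$. If it holds for all $j<k$, then $\Sigma_k\le3(\tau+1)\|v^k\|$. Apply (3.6) for both $k$ and $k+1$ at $t=\alpha(k+1)$ to get
$$\|v^k-v^{k+1}\|\le2\beta\|v^k\|+\beta\|v^{k+1}\|.$$
Hence $\|v^k\|\le(1+6\beta)\|v^{k+1}\|$, which proves the claim.

It follows that $\operatorname{err}I\le\beta\operatorname{len}I$ on every interval. Since $\beta C_3\le\varepsilon/2$, Theorem 3.3 shows that every interval is calm. Now (2.3) gives $\operatorname{diam}[s,t]\le3d^*(x(s))$. Theorem 3.3 and Lemma 3.1 then give (3.5), and convergence follows. For the last assertion, take $j=\lfloor k/2\rfloor$. ∎

If also $\|Sx^k\|\ge\mu d^*(x^k)$ for all $k$, then (3.5) halves the distance to $\operatorname{zer}S$ every $\lceil6C_1/(\alpha\mu)\rceil$ epochs.

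### 3.4. Primal-dual coordinate update

The next estimate is due to Brezis [3] for gradients of convex functions. See [2] for the related theory of angle-bounded operators.

**Proposition 3.7.** *Suppose that the norm comes from an inner product and that, at almost every point, the Jacobian $A$ of $S$ satisfies*
$$
|\langle Av,w\rangle|\le M\langle Av,v\rangle^{1/2}\langle Aw,w\rangle^{1/2}\qquad(v,w\in X).\tag{3.7}
$$
*Then $S$ is $3(M+1)$-regular. This applies to every nonexpansive $T$ that is piecewise affine with finitely many pieces.*

*Proof.* By the Cauchy–Schwarz inequality, averaging monotone matrices preserves (3.7). Mollification therefore preserves the hypotheses, and we may assume that $S$ is smooth and pass to the limit afterwards.

Put $u(t,\lambda)=\varphi_t(y+\lambda(x-y))$, $v=\partial_tu$, $w=\partial_\lambda u$, and $A=DS(u)$. Then $\partial_tv=-Av$ and $\partial_tw=\partial_\lambda v=-Aw$. Let $\mathcal E(\lambda)=\int_0^ht\|v\|^2dt$. Integration gives
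$$
\int_0^ht^2\langle Av,v\rangle\,dt\le\mathcal E,\qquad\int_0^h\langle Aw,w\rangle\,dt\le\tfrac12\|x-y\|^2.
$$
By (3.7),
$$\mathcal E'=-2\int_0^ht\langle Aw,v\rangle\,dt\le M\|x-y\|\sqrt{2\mathcal E}.$$
Since speeds are nonincreasing,
$$
h\|S\varphi_hx\|\le\sqrt{2\mathcal E(1)}\le\sqrt{2\mathcal E(0)}+M\|x-y\|\le h\|Sy\|+M\|x-y\|.
$$
Taking $y$ from Lemma 2.1 proves regularity.

In the piecewise affine case, let $\sigma>0$ be a lower bound for the nonzero singular values of the finitely many Jacobians. Each Jacobian has $\|I-A\|\le1$. Hence $\ker A=\ker A^*$ and $\|Av\|^2\le2\langle Av,v\rangle$. It follows that $|\langle Av,w\rangle|\le\|Av\|\|Aw\|/\sigma$, so (3.7) holds with $M=2/\sigma$. ∎

For minimizing $g(x)+h(x)+f(Ax)$, the primal-dual operator used in [6] is $T(x,s)=(x^+,s^+)$, where
$$
x^+=\operatorname{prox}_{\eta h}\big(x-\eta(\nabla g(x)+A^\top s)\big),\qquad
s^+=\operatorname{prox}_{\gamma f^*}\big(s+\gamma A(2x^+-x)\big).
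$$

**Corollary 3.8.** *In finite dimensions, let $f,g,h$ be proper, closed, convex, and piecewise linear-quadratic, with $g$ differentiable everywhere. Suppose that a saddle point exists and that $\eta,\gamma>0$ satisfy $\eta^{-1}-\gamma\|A\|^2>\operatorname{Lip}(\nabla g)/2$. For every block decomposition there is $\bar\alpha>0$ such that Algorithm 1, with any fixed $0<\alpha\le\bar\alpha$ and any orderings, converges to a saddle point from every starting point.*

*Proof.* Under this parameter condition, $T$ is nonexpansive in an inner-product norm, and its fixed points are the saddle points [8]. Conjugates of convex piecewise linear-quadratic functions are of the same type, and their proximal maps are piecewise affine [18, 11.14 and 12.30]. Thus $T$ is piecewise affine. Apply Proposition 3.7 and Theorem 3.6. ∎

Polyhedral error bounds [17] hold on bounded sets, with constants that can depend on the set. The step size above depends only on the norm, the blocks, and the Jacobians of $T$.

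## 4. The role of the norm

**Theorem 4.1.** *For $n\ge3$, the following are equivalent.*

- **(a)** *$X$ has no 1-complemented Euclidean plane.*
- **(b)** *There is $K$ such that $I-T$ is $K$-regular for every nonexpansive $T$.*
- **(c)** *There is $L$ such that $I-T$ has an $L$-objective for every nonexpansive $T$ with a fixed point.*
- **(d)** *For every basis of $X$ there is $\alpha>0$ such that Algorithm 1, with scalar blocks in the natural order, converges for every nonexpansive $T$ with a fixed point and every $x^0$.*

*The implications (a)⇒(b)⇒(c)⇒(d) hold in every finite dimension.*

Theorems 3.4 and 3.5 give (b)⇒(c)⇒(d). We prove (d)⇒(a) in Section 4.1 and (a)⇒(b) in Section 4.3.

### 4.1. A Euclidean plane defeats every fixed step size

Like the divergence example for three-block ADMM [5], our example is linear and has three active blocks.

Let $\Pi$ be a norm-one projection onto a Euclidean plane $Y$. Choose $e_1,e_2,e_3\in Y$ of equal nonzero length at successive angles $2\pi/3$, and choose $0\ne\nu\in\ker\Pi$. Extend the vectors $e_i+\nu$ to a basis of $X$. Let $T$ be $\Pi$ followed by rotation of $Y$ through an angle $\theta$. This map is nonexpansive and fixes $0$.

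The span of the first three basis vectors is invariant. On it, $T$ has entries $T_{ij}=c_{j-i}$, where $c_l=\frac23\cos(\theta+2\pi l/3)$. The successively updated coordinates therefore obey a scalar recurrence with characteristic polynomial
$$
p_\theta(\lambda)=\lambda^3-1+\alpha-\alpha(c_0+c_1\lambda+c_2\lambda^2).
$$
At $\theta=0$, it factors as $(1+\lambda+\lambda^2)(\lambda-1+\alpha/3)$. At the simple root $\zeta=e^{2\pi i/3}$,
$$\partial_\theta p=i\alpha,\qquad \partial_\lambda p=i\sqrt3\,(\zeta-1+\alpha/3).$$
The root $\lambda(\theta)$ through $\zeta$ thus satisfies
$$
\frac d{d\theta}\log|\lambda(\theta)|\Big|_{\theta=0}=\frac{\alpha^2}{6\sqrt3\,|\zeta-1+\alpha/3|^2}>0.
$$
For every $\alpha>0$, a small $\theta>0$ gives unbounded iterates from some real starting point. This proves (d)⇒(a).

### 4.2. Isometric flows on retracts

Groups of isometries carry the topology of locally uniform convergence.

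**Proposition 4.2.** *Let $\rho:X\to R$ be a nonexpansive retraction onto $R\subset X$. Let $G$ be a compact abelian group of isometries of $R$, and let $t\mapsto g_t$ be a nontrivial continuous homomorphism $\mathbb R\to G$. Then $X$ has a 1-complemented Euclidean plane.*

We build coordinates on part of $R$ from distance functions, in the spirit of strainers [4]. A second-order computation then recovers a linear rotation. That computation is inspired by the rigidity of smooth Busemann convex Finsler metrics [11].

*Proof.* In this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $c,C$ denote positive constants that may change.

**Step 1: a maximal frame.** Choose an open ball $B$ centered at some $x^\circ\in R$ such that one of the maps $g_t$ moves every point of $R\cap B$. Then $\rho B\subset B$. The set $\Omega=G(R\cap\overline B)$ is compact.

Let $\mathcal C$ consist of the functions $F(x)=\Theta(\|x-\cdot\|)$ on $X$, where $\Theta:C(\Omega)\to\mathbb R$ is convex, Lipschitz, and order preserving. Each $F\in\mathcal C$ is convex and Lipschitz, and $F\circ\rho\le F$. The class contains the constants and the functions $d_y=\|\cdot-y\|$ for $y\in\Omega$. It is closed under positive combinations and maxima. For $g\in G$, the function $F^g(x)=\Theta(\|x-g^{-1}\cdot\|)$ belongs to $\mathcal C$ and equals $F\circ g$ on $R$. It tends uniformly to $F$ as $g\to\mathrm{id}$.

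A *$k$-frame* is a family $F_0,\dots,F_k\in\mathcal C$ such that $\max_iF_i\ge0$ on $X$, together with *witnesses* $w_0,\dots,w_k\in B$ satisfying $F_i(w_j)<0$ for $i\ne j$. Two distinct points $y,y'\in R\cap B$ give the 1-frame $d_y-\frac12\|y-y'\|$, $d_{y'}-\frac12\|y-y'\|$. Helly's theorem gives $k\le n$. Fix a frame with $k$ maximal.

We modify it in three ways, keeping the witnesses.

1. Replace $F_i$ by $\max\{F_i,\Lambda(d_{x^\circ}-r_0)\}$, where $r_0$ is slightly less than the radius of $B$ and $\Lambda$ is large.
2. Replace $F_i$ by $\eta+\int\chi(t)F_i^{g_t}dt$. Here $\eta>0$ is small, and $\chi$ is a smooth probability density supported so near $0$ that averaging changes $F_i$ by at most $\eta$.
3. Subtract $\min_X\max_iF_i$ from every member.

We may thus assume that $\min_X\max_iF_i=0$, that each $F_i$ is coercive, and that $F_i\ge1$ outside $B$. Put $\Phi=(F_1,\dots,F_k)$. For $y\in R$, the map $t\mapsto\Phi(g_ty)$ is smooth. Its derivatives $\dot\Phi(y),\ddot\Phi(y),\dots$ at $t=0$ are Lipschitz in $y$, because the derivatives fall on $\chi$.

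**Step 2: coordinates.** For $z\in\mathbb R^k$ near $0$, let
$$\omega(z)=\min\{F_0(x):F_i(x)\le z_i,\ 1\le i\le k\}.$$
This function is finite, convex, and nonincreasing in each variable. Also $\omega(0)=0$: if it were negative, moving a minimizer slightly toward $w_0$ would make every $F_i$ negative. Applying $\rho$, choose a minimizer $x_z\in R$.

Write $f_0=F_0-\omega(z)$ and $f_i=F_i-z_i$. For $z$ in a small ball $U$ about $0$, we have $x_z\in B$, $f_i\ge1/2$ outside $B$, and $f_i(w_j)\le-c_0<0$ for $i\ne j$. If $-\lambda\in\partial\omega(z)$ and $\lambda_0=1$, then
$$
\sum_{i=0}^k\lambda_if_i\ge0\quad\text{on }X.\tag{4.1}
$$
Evaluating at the witnesses, and using local Lipschitz continuity of $\omega$, gives $c\le\lambda_i\le C$. Evaluating at $x_z$ then gives $\Phi(x_z)=z$.

We claim that
$$
\|y-x_z\|\le C\max_if_i(y)\qquad(y\in R\cap B,\ z\in U).\tag{4.2}
$$
Suppose that $d=\|y-x_z\|>0$ and $f_i(y)<\delta d$ for all $i$. Put $\eta=c_0/(5\operatorname{diam}B)$ and consider the functions
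$$
f_0+\eta d_{x_z}-\delta d,\qquad f_i-\delta d\ \ (1\le i\le k),\qquad d_y-d/2.
$$
They have the respective witnesses
$$y,\qquad y+\frac{d}{4\operatorname{diam}B}(w_i-y)\ \ (1\le i\le k),\qquad x_z.$$
If they were all negative at one point, then $d_{x_z}>d/2$ there, and (4.1) would give $\eta/2<\delta\sum_i\lambda_i$. For a small uniform $\delta$, they therefore form a $(k+1)$-frame. This contradicts maximality and proves (4.2). In particular, $z\mapsto x_z$ is bi-Lipschitz. Let $E_z$ denote its derivative, which exists almost everywhere.

**Step 3: tangency.** We show that for almost every $z\in U$,
$$
y=x_z+E_z(\Phi(y)-z)+o(\|y-x_z\|)\qquad\text{as }R\ni y\to x_z.\tag{4.3}
$$

First let $F\in\mathcal C$. Suppose that $\omega$, $\zeta\mapsto x_\zeta$, and $\zeta\mapsto F(x_\zeta)$ are differentiable at $z$, the last with gradient $p$. Then the directional derivatives satisfy
$$
F'(x_z;u)\ge-C|p|\qquad(\|u\|\le1),\tag{4.4}
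$$
with $C$ independent of $F$ and $z$.

Indeed, the gradients of $\zeta\mapsto F_i(x_\zeta)$ are $-\lambda$ and the standard basis vectors. Hence there are $\nu_0,\dots,\nu_k$ with $|\nu_j|\le C$ and $F_i'(x_z;u+E_z\nu_j)<0$ for $i\ne j$. If (4.4) fails, then also $F'(x_z;u+E_z\nu_j)<0$ for every $j$. Short steps in these directions give $\beta>0$ and points $y_j\in B$ with
$$f_i(y_j)<0\quad(i\ne j),\qquad F(y_j)<F(x_z)-\beta.$$
The functions $f_0-\delta,\dots,f_k-\delta,\ F-F(x_z)+\beta$ have witnesses $y_0,\dots,y_k,x_z$. Suppose all were negative at a point. They would be negative at its image under $\rho$, which lies within $C\delta$ of $x_z$ by (4.2). For small $\delta$, this contradicts the continuity of $F$. We again obtain a $(k+1)$-frame, so (4.4) holds.

Take countable dense sets $\mathcal D\subset R\cap B$ and $\mathcal U$ in the unit sphere. Put $\psi_y(z)=\|x_z-y\|$. Apply (4.4) to finite convex combinations of the $d_y$, $y\in\mathcal D$. The minimax theorem and compactness give, for almost every $z$ and each $u\in\mathcal U$, a vector $\gamma_u(z)$ with
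$$
|\gamma_u(z)|\le C,\qquad\langle\nabla\psi_y(z),\gamma_u(z)\rangle\le d_y'(x_z;u)\quad(y\in\mathcal D).\tag{4.5}
$$
Choosing the solution of least norm makes $\gamma_u$ measurable.

Let $z$ be a point where $E_z$ exists and which is a Lebesgue point of every $\gamma_u$. Put $\mathcal M=\{x_\zeta:\zeta\in U\}$. We claim that $\operatorname{dist}(y,\mathcal M)=o(\|y-x_z\|)$ for $y\in R$.

Otherwise there are $y_i\in\mathcal D$ with $y_i\to x_z$ and $r_i=\operatorname{dist}(y_i,\mathcal M)\ge c\|y_i-x_z\|>0$. For large $i$, the distance is attained at some $x_{z_i}$ with $|z_i-z|\le Cr_i$. Along a subsequence, the unit vectors $(y_i-x_{z_i})/r_i$ lie within $1/4$ of one $u\in\mathcal U$. Consequently,
$$d_{y_i}'(x_\zeta;u)\le-\tfrac12\quad\text{for }|\zeta-z_i|\le cr_i.$$
A subsequence of the functions $v\mapsto\psi_{y_i}(z_i+r_iv)/r_i$ converges uniformly on $|v|\le c$ to a Lipschitz function $\psi$ with a minimum at $0$. Their gradients converge weak-$*$, while $\gamma_u(z_i+r_iv)\to\gamma_u(z)$ in $L^1$. By (4.5), $\langle\nabla\psi,\gamma_u(z)\rangle\le-1/2$ almost everywhere. This contradicts the minimum at $0$ and proves the claim. Comparing $y$ with a nearest point of $\mathcal M$ gives (4.3).

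**Step 4: second-order limits.** Choose $c_1$ with $F_i+c_1\ge0$ for all $i$. Using Haar measure, define
$$W=\int_G\sum_{i=1}^k(F_i^g+c_1)^2dg.$$
This function is convex, is $G$-invariant on $R$, and satisfies $W\circ\rho\le W$. For $y,y'\in R$,
$$
W\Big(\rho\big(\tfrac{y+y'}2\big)\Big)\le\frac{W(y)+W(y')}2-\frac14\int_G|\Phi(gy)-\Phi(gy')|^2dg.\tag{4.6}
$$

The theorems of Alexandrov, Lusin, and Egorov [10] give a compact set $Z\subset U$ of positive measure on which $E_z$ is continuous, (4.3) is uniform, and
$$
\omega(z+v)+\omega(z-v)-2\omega(z)\le C|v|^2\qquad(z\in Z,\ z\pm v\in U).\tag{4.7}
$$
Choose a density point $z_0\in Z$ at which $z\mapsto\dot\Phi(x_z)$ has a derivative $A$ and $z\mapsto W(x_z)$ has a gradient $p$. Write
$$x_0=x_{z_0},\qquad E=E_{z_0},\qquad\xi=\dot\Phi(x_0),\qquad N(w)=\|Ew\|.$$
Then $N$ is a norm on $\mathbb R^k$. Call $w$ *smooth* if $J(w)=\nabla N(w)$ exists.

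By (4.3), $g_tx_0=x_{z_0+t\xi}+o(t)$. Applying $\dot\Phi$ gives $\ddot\Phi(x_0)=A\xi$. Also $\xi\ne0$. Otherwise $\|g_tx_0-x_0\|\le j\|g_{t/j}x_0-x_0\|\to0$ as $j\to\infty$, contrary to the choice of $B$.

For each finite $\Lambda\subset\mathbb R^k$ and each $\delta>0$, density provides $0<r<\delta$ and $\zeta$ with $|\zeta-z_0|\le\delta r$ and $\zeta+r\Lambda\subset Z$. In Steps 4 and 5, limits are taken along an ultrafilter on these pairs for which $\delta\to0$ and $\Lambda$ eventually contains any given vector. Put $y_a=x_{\zeta+ra}$. Write
$$y\sim(a;b)\quad\text{if}\quad y=y_a+r^2Eb+o(r^2).$$

If $y\sim(a;b)$, $y'\sim(a+w;b')$, and $w$ is smooth, then
$$
\begin{aligned}
\|y'-y\|&=\|y_{a+w}-y_a\|+r^2\langle J(w),b'-b\rangle+o(r^2),\\
W(y)&=W(y_a)+r^2\langle p,b\rangle+o(r^2).
\end{aligned}\tag{4.8}
$$
To see this, use the mean value theorem for convex functions. Since $(y_{a+w}-y_a)/r\to Ew$, the subgradients involved converge to subgradients of the norm at $Ew$ and of $W$ at $x_0$. Composed with $E$, these equal $J(w)$ and $p$.

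Let $\operatorname{mid}(a,u)=\rho(\frac12(y_{a-u}+y_{a+u}))$. Convexity, (4.7), and (4.2) place this point within $Cr^2|u|^2$ of $y_a$. By the uniformity of (4.3),
$$
\operatorname{mid}(a,u)\sim(a;\Gamma(a,u)),\qquad|\Gamma(a,u)|\le C|u|^2,\qquad\Gamma(a,-u)=\Gamma(a,u).\tag{4.9}
$$
Taylor's formula gives
$$\Phi(g_{\pm r}y_a)=\zeta+r(a\pm\xi)+r^2\big(\pm Aa+\tfrac12A\xi\big)+o(r^2).$$
Using (4.3) again, we obtain
$$
g_{\pm r}y_a\sim\big(a\pm\xi;\ \pm Aa+\tfrac12A\xi\big).\tag{4.10}
$$

**Step 5: an infinitesimal isometry.** Fix a translation-invariant mean on all bounded functions of $a\in\mathbb R^k$. Such a mean exists because the group is abelian. Let $Q(u)$ be the mean of $\Gamma(a,u)$. The function $Q$ is even and locally bounded, and $Q(0)=0$.

Fix a smooth $w$ and put $\ell(a)=\|y_{a+w}-y_a\|$. The midpoints $\operatorname{mid}(a,u)$ and $\operatorname{mid}(a+w,u+w)$ share the endpoint $y_{a-u}$. Their distance is therefore at most $\frac12\|y_{a+u+2w}-y_{a+u}\|$. By (4.8) and the triangle inequality,
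$$
\ell(a)+r^2\langle J(w),\Gamma(a+w,u+w)-\Gamma(a,u)\rangle\le\tfrac12\ell(a+u)+\tfrac12\ell(a+u+w)+o(r^2).\tag{4.11}
$$
The cases $u=0$ and $u=-w$ bound $\lim r^{-2}|\ell(a+w)-\ell(a)|$ independently of $a$. Applying (4.11) to $(a,u)$ and $(a+u,-u)$ then shows that
$$\lim r^{-2}\big(\ell(a+u)-\ell(a)\big)$$
is finite and bounded in $a$. Its mean $H(u)$ is additive in $u$, by translation invariance.

Taking means in (4.11) gives "$\le$" in the relation
$$
\langle J(w),Q(u+w)-Q(u)\rangle=H(u)+\tfrac12H(w).\tag{4.12}
$$
Replacing $u$ by $-u-w$ changes the sign of both sides, so equality holds.

Since $g_r$ is an isometry, (4.8) and (4.10) give $H(\xi)=-\langle J(w),Aw\rangle$. Define
$$\Psi(u)=Q(u+\xi)-Q(u)+Au.$$
Subtracting (4.12) at $u$ from (4.12) at $u+\xi$ yields
$$
\langle J(w),\Psi(u+w)-\Psi(u)\rangle=0\qquad(u\in\mathbb R^k,\ w\text{ smooth}).\tag{4.13}
$$

We next show that $\Psi$ is not constant. The invariance of $W$, together with (4.8) and (4.10), gives
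$$\tfrac12\big(W(y_{a+\xi})+W(y_{a-\xi})\big)=W(y_a)-\tfrac12r^2\langle p,A\xi\rangle+o(r^2).$$
Since $G$ is abelian, (4.10) also gives $\Phi(gy_{a+\xi})-\Phi(gy_{a-\xi})=2r\dot\Phi(gx_0)+o(r)$, uniformly in $g$. Hence (4.6) implies
$$
\big\langle p,\Gamma(a,\xi)+\tfrac12A\xi\big\rangle\le-\int_G|\dot\Phi(gx_0)|^2dg<0.
$$
The integral is positive because its integrand is continuous and equals $|\xi|^2$ at the identity. Taking means, we find $\Psi(0)-\Psi(-\xi)=2Q(\xi)+A\xi\ne0$.

**Step 6: the plane.** The function $\Psi$ is continuous. Since it is locally bounded, it suffices to consider $u_i\to u$ with $\Psi(u_i)\to v$. For almost every $b$, the vectors $u-b$ and all $u_i-b$ are smooth, and $J(u_i-b)\to J(u-b)$. By (4.13), $\langle J(u-b),v-\Psi(u)\rangle=0$. The gradients of a norm span the dual space, even after a null set of points is omitted. Hence $v=\Psi(u)$.

A sufficiently fine mollification of $\Psi$ is nonconstant and still satisfies (4.13). One of its Jacobians is a matrix $A_0\ne0$ with $\langle J(w),A_0w\rangle=0$ for all smooth $w$. By Fubini's theorem and continuity, $e^{tA_0}$ preserves $N$.

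The subspace $Y=E\mathbb R^k$ is 1-complemented, by the following averaging argument of Lindenstrauss [13]. Let $\pi$ be a locally uniform limit of the maps $e\mapsto(\rho(x_0+se)-x_0)/s$ as $s\downarrow0$. It is nonexpansive, fixes $Y$, and takes values in $Y$ by (4.3). Let $\pi_1$ be a mollification of $\pi$, so that $\pi_1-\pi$ is bounded. Any limit of the averages of $D\pi_1(Ev)$ over the cubes $[-j,j]^k$, as $j\to\infty$, is a norm-one projection onto $Y$.

Identify $Y$ with $(\mathbb R^k,N)$. The group $e^{tA_0}$ is bounded, so $A_0$ is semisimple with imaginary spectrum. Rescale $A_0$ to have spectral radius one. The isometry $-e^{\pi A_0}$, where $\pi$ now denotes the usual constant, has fixed space $Y_1=\ker(A_0^2+I)\ne\{0\}$. Its Cesàro means converge to a norm-one projection onto $Y_1$.

On $Y_1$, taking $A_0$ as multiplication by $i$ makes $N$ a complex norm. The complex Hahn–Banach theorem gives a norm-one projection onto a complex line, which is a Euclidean plane. Composing the three projections completes the proof. ∎

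### 4.3. Uniform regularity

*Proof of (a)⇒(b).* Assume (a). We claim that there is an integer $N\ge1$ such that, for every nonexpansive $T$ and all $x$ and $h>0$,
$$
\|\varphi_{h+s}x-\varphi_hx\|\le D(x,h)/300\qquad(0\le s\le h/N).\tag{4.14}
$$
Lemma 2.1, applied at $\varphi_hx$ with parameter $h/N$, then shows that $S$ is $N$-regular.

Suppose that (4.14) fails for each $N$, with data $\varphi^N,x_N,h_N,s_N$. The corresponding numbers $D_N=D(x_N,h_N)$ are positive. For rational $q\ge0$, consider the nonexpansive maps
$$v\mapsto\big(\varphi^N_{qs_N}(x_N+D_Nv)-x_N\big)/D_N.$$
Along a diagonal subsequence they converge locally uniformly to maps $\psi_q$. Since $\|\varphi_{t+s}x-\varphi_tx\|$ is nonincreasing in $t$, the limits satisfy
$$
\psi_q\psi_{q'}=\psi_{q+q'},\qquad\|\psi_q0\|\le1,\qquad\|\psi_{j+1}0-\psi_j0\|\ge1/300\quad(j\in\mathbb N).
$$

The limit points of $\psi_j$ as $j\to\infty$ form a compact semigroup. It contains an idempotent $\rho=\lim\psi_{j_i}$. Put $R=\rho X$. Each $\psi_q$ commutes with $\rho$, and any limit point of $\psi_{j_i-q}$ is a nonexpansive inverse of $\psi_q$ on $R$. Thus $\mathbb Q$ acts on $R$ by isometries.

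Every element of this action moves $\rho0$ by at most $2$. By the Arzelà–Ascoli theorem, the closure $G$ of the action is a compact abelian group. It is nontrivial, because $\psi_1$ moves $\rho0$ by at least $1/300$.

Take a nontrivial character $\chi$ of $G$. It has infinite order, because $\mathbb Q$ has no nontrivial finite quotient. Since $\mathbb R$ is divisible, $\chi^j\mapsto j$ extends to a homomorphism $\widehat G\to\mathbb R$. Pontryagin duality gives a continuous homomorphism $t\mapsto g_t\in G$ with $\chi(g_t)=e^{it}$. Proposition 4.2 now contradicts (a). This proves (4.14) and completes the proof of Theorem 4.1. ∎

## 5. Applications

### 5.1. The norms $\ell_p$

**Corollary 5.1.** *Let $n\ge3$ and $1\le p\le\infty$, and use the standard coordinates of $\ell_p^n$. There is a fixed step size for which Algorithm 1 converges for all nonexpansive maps with a fixed point, all orderings, and all starting points, if and only if $p\ne2$.*

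*Proof.* Polyhedral spaces contain no Euclidean plane, which covers $p=1,\infty$. For the other $p\ne2$, every 1-complemented plane is isometric to $\ell_p^2$ [1], so it is not Euclidean. Theorems 4.1 and 3.6 apply.

For $p=2$, the standard basis has the form used in Section 4.1. Take $Y$ to be the vectors supported on the first three coordinates with sum zero. ∎

### 5.2. Relative value iteration

Let $\mathcal B:\mathbb R^N\to\mathbb R^N$ be order preserving and commute with the addition of constants. Undiscounted Bellman and Shapley operators have these properties. On $X=\{x:x_N=0\}$, the map
$$Tx=\mathcal Bx-(\mathcal Bx)_N\mathbf 1$$
is nonexpansive in the polyhedral norm $\max_ix_i-\min_ix_i$.

Suppose that $\mathcal Bx=x+c\mathbf 1$ has a solution. Theorems 4.1 and 3.6 show that the cyclic updates
$$
x_i\leftarrow x_i+\alpha\big((\mathcal Bx)_i-(\mathcal Bx)_N-x_i\big),\qquad i<N,
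$$
converge to a solution, with residual $o(1/k)$, for a fixed $\alpha$ depending only on $N$. No irreducibility or aperiodicity is required.

## 6. Conclusion

In finite dimensions, a regular nonexpansive operator with a fixed point has a Lipschitz objective function, and balanced coordinate updates converge with a small fixed step size. In dimension at least three, 1-complemented Euclidean planes are the only obstruction to having such a step size for all operators in every basis.

Our constants grow rapidly with the dimension, and the constant $K$ in Theorem 4.1 comes from a compactness argument. The results therefore do not explain the success of the unit step size in the experiments of [6]. They also do not settle the primal-dual conjecture for general convex functions.
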